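# A short proof of finite termination for the semi-definite dual-active-set algorithm with lexicographic tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland (1997) extended the dual-active-set method of Goldfarb and Idnani to positive semi-definite quadratic programming, and stated that the extended algorithm terminates finitely. In this paper we give a short, self-contained proof of finite termination, provided that ties in the ratio test, which the algorithm leaves unresolved, are broken lexicographically. The violated constraints may be chosen arbitrarily, no nondegeneracy is assumed, and runs without ties are covered unchanged. Some proviso about ties is necessary: we give a problem in three variables on which the algorithm can otherwise cycle. The proof rests on the observation that the "look-ahead" phase of the algorithm is always a single translation in the null space of the Hessian.

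*Keywords:* Quadratic programming; Positive semi-definite; Active-set method; Finite termination; Degeneracy

## 1. Introduction

Dual methods for convex quadratic programming go back at least to van de Panne and Whinston [10]. For strictly convex problems the best known is that of Goldfarb and Idnani [6], of which Schmelzer and Stoll [9] give a recent account. Boland [1] extends it to the positive semi-definite case. The analysis in [1] uses explicit formulae for the inverse of the Karush–Kuhn–Tucker matrix, and treats ordinary steps, linearly dependent constraints and "look-ahead" steps in three separate theorems. Forsgren, Gill and Wong [5] analyse related primal and dual methods directly from the optimality equations. They prove termination under nondegeneracy, and point out that the anti-cycling rules of linear programming can be applied.

The problem we consider is the positive semi-definite quadratic programming problem (SDQPP):

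$$\begin{array}{ll}\min & f(u)=\tfrac12u^{\mathrm T}Hu+g^{\mathrm T}u\\ \text{subject to} & s_i(u)=a_i^{\mathrm T}u-b_i\ge 0,\quad i=1,\dots,m,\end{array}$$

where $H$ is symmetric positive semi-definite. We write $K$ for the null space of $H$, and recall that $v^{\mathrm T}Hv=0$ if and only if $v\in K$. Arithmetic is exact throughout. In [1] the problem is taken in the *special form*

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad H=\begin{pmatrix}Q&0\\0&0\end{pmatrix},\qquad g=\begin{pmatrix}p\\ \rho\end{pmatrix},\qquad a_i=\begin{pmatrix}c_i\\d_i\end{pmatrix},$$

where $Q$ is positive definite, $y\in\mathbb R^l$, and the matrix $D$ with columns $d_i$ has rank $l$. We need this form only to discuss how the algorithm is started.

The main theorem of [1] (Theorem 3, completed in Section 4 of that paper) asserts that after finitely many steps the algorithm either finds an optimal solution or detects infeasibility. The constraint to be deactivated is described there as the one attaining the minimum in a ratio test. If this presupposes a unique minimizer, the assertion is contained in Theorem 2 below. If it permits any minimizer, the assertion is false, as we show by example. Theorem 2 recovers the full conclusion, with no further hypothesis on the problem, by specifying which minimizer to take.

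Section 2 describes the algorithm. In Section 3 we analyse a single step, and show that the algorithm can fail only by repeating one kind of degenerate step for ever. In Section 4 we exclude this by the lexicographic rule, give the cycling example, and compare the argument with earlier ones.

## 2. The dual-active-set method of Boland

Given $\mathscr A\subseteq\{1,\dots,m\}$, the equality program EQP($\mathscr A$) is to minimize $f$ subject to $s_i(u)=0$ for $i\in\mathscr A$. We say that $(u,\lambda)$, with $\lambda\in\mathbb R^m$, *solves* the EQP($\mathscr A$) if

$$\nabla f(u)=\sum_i\lambda_ia_i,\qquad s_i(u)=0\quad(i\in\mathscr A),\qquad \lambda_i=0\quad(i\notin\mathscr A).\tag{1}$$

**Definition 1.** The set $\mathscr A$ is *regular* if

- (R1) the vectors $a_i$, $i\in\mathscr A$, are linearly independent, and
- (R2) no nonzero vector of $K$ is orthogonal to all of them.

An *initial active set* is a regular set for which the solution of (1) has $\lambda\ge0$.

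In the special form, (R2) says that the submatrix $D_{\mathscr A}$ has rank $l$.

To activate a violated constraint $j$, the method uses the direction $(z,r)$ defined by

$$Hz+\sum_{i\in\mathscr A}r_ia_i=a_j,\qquad a_i^{\mathrm T}z=0\quad(i\in\mathscr A),\tag{2}$$

and the step lengths

$$t_1=-\frac{s_j(u)}{a_j^{\mathrm T}z},\qquad t_2=\min_{i\in\mathscr A,\ r_i>0}\frac{\lambda_i}{r_i},\tag{3}$$

with $t_1=\infty$ if $z=0$, and $t_2=\infty$ if $r\le0$. A *step* is one pass through the inner loop below.

```
Take an initial active set A, and let (u, λ) solve the EQP(A).
while some constraint is violated at u do
    Choose any j with s_j(u) < 0.
    repeat
        Compute z, r, t1, t2 from (2) and (3), and set t ← min{t1, t2}.
        if t = ∞ then STOP (infeasible).
        Set u ← u + tz,  λ_i ← λ_i − t r_i (i ∈ A),  λ_j ← λ_j + t.
        if t1 ≤ t2 then
            Set A ← A ∪ {j}.                                  [addition]
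        else
            Choose k attaining the minimum in (3).
            if A \ {k} satisfies (R2) then
                Set A ← A \ {k}.                              [deletion]
            else
                Set A ← (A \ {k}) ∪ {j}.                      [exchange]
                Replace (u, λ) by the solution of the EQP(A).
    until j ∈ A
enddo
```

This is the algorithm of [1, Section 4.2.1], with two differences of presentation. Firstly, the solution of (2) is written there as $z=Ga_j$, $r=Ba_j$, using blocks of an explicit inverse. Secondly, when (R2) is lost, that algorithm "looks ahead" to the solution $(\bar u,\bar\lambda)$ of the new equality program. If $\bar\lambda_j=\lambda_j$ it accepts this solution and ends the activation, as we do; otherwise it may make further deactivations. Lemma 1(iii) shows that $\bar\lambda=\lambda$ always, so the branch we have omitted is never executed.

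## 3. Analysis of the steps

In this section the choices of both $j$ and $k$ are arbitrary.

### 3.1. Solvability of the equations

**Proposition 1.** *If $\mathscr A$ is regular, then each of the systems (1) and (2) has exactly one solution. The solution of (2) satisfies $a_j^{\mathrm T}z=z^{\mathrm T}Hz$, and this is positive unless $z=0$.*

**Proof.** Multiplying the first equation of (2) by $z^{\mathrm T}$ gives $z^{\mathrm T}Hz=a_j^{\mathrm T}z$. If this vanishes then $z\in K$, so $z=0$ by (R2). In particular, if $a_j$ is replaced by $0$ then $z=0$, and hence $r=0$ by (R1). The square system (2) is therefore nonsingular. System (1), in the unknowns $(u,-\lambda_{\mathscr A})$, has the same matrix. □

### 3.2. Starting the method

In the special form, any $\mathscr A$ with $D_{\mathscr A}$ square and invertible and $D_{\mathscr A}^{-1}\rho\ge0$ is an initial active set, because (1) gives $D_{\mathscr A}\lambda_{\mathscr A}=\rho$. These are the starting sets used in [1]. They are the feasible bases of the system $D\lambda=\rho$, $\lambda\ge0$, so the first phase of the lexicographic simplex method [4] finds one whenever that system is solvable.

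If it is not solvable, Farkas' lemma gives $v$ with $D^{\mathrm T}v\ge0$ and $\rho^{\mathrm T}v<0$, so the SDQPP is either infeasible or unbounded below. By Theorem 2 below, a run with $\rho$ replaced by $0$ decides which; any basis of $D$ can start that run.

### 3.3. The effect of one step

We claim that at the start of every step

$$\begin{gathered}\mathscr A\text{ is regular},\qquad s_i(u)=0\quad(i\in\mathscr A),\qquad s_j(u)<0,\\ \nabla f(u)=\sum_i\lambda_ia_i,\qquad\lambda\ge0,\qquad\lambda_i=0\quad(i\notin\mathscr A\cup\{j\}).\end{gathered}\tag{4}$$

This holds at the first step, and the next lemma gives it at all later steps by induction.

**Lemma 1.** *Suppose that (4) holds at the start of a step, and that $t<\infty$.*

*(i) After a deletion, (4) holds again.*

*(ii) After an addition or an exchange, $\mathscr A$ is regular, $(u,\lambda)$ solves the EQP($\mathscr A$), and $\lambda\ge0$.*

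*(iii) The replacement which ends an exchange leaves $\lambda$ unchanged. It moves $u$ by a vector $w\in K$ such that $a_j^{\mathrm T}w>0$, and $a_i^{\mathrm T}w=0$ for every other $i$ in the new active set.*

**Proof.** Let $\mathscr A$ denote the old active set. By (2), the move of length $t$ keeps $s_i(u)=0$ for $i\in\mathscr A$, and adds $tHz$ to both $\nabla f(u)$ and $\sum_i\lambda_ia_i$. It keeps $\lambda\ge0$ because $0\le t\le t_2$.

If $t_1\le t_2$, then now $s_j(u)=0$. The vector $z$ is orthogonal to every $a_i$, $i\in\mathscr A$, but not to $a_j$. So $\mathscr A\cup\{j\}$ satisfies (R1), and it inherits (R2). This proves (ii) for an addition.

If $t_2<t_1$, then now $\lambda_k=0$ and still $s_j(u)<0$. This proves (i).

In an exchange there is a nonzero $w\in K$ orthogonal to every $a_i$, $i\in\mathscr A\setminus\{k\}$. Any such $w$ has $a_k^{\mathrm T}w\ne0$ by (R2), so multiplying (2) by $w^{\mathrm T}$ gives

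$$a_j^{\mathrm T}w=r_k\,a_k^{\mathrm T}w\ne0.$$

Hence $(\mathscr A\setminus\{k\})\cup\{j\}$ satisfies both (R1) and (R2). Scale $w$ so that $a_j^{\mathrm T}w=-s_j(u)>0$. Since $\nabla f(u+w)=\nabla f(u)$, the pair $(u+w,\lambda)$ solves the new equality program, and by Proposition 1 it is the only solution. □

We call an exchange *degenerate* if $t=0$. A degenerate exchange leaves $\lambda$ fixed and moves $u$ by $w$ alone.

**Lemma 2.** *No step decreases $f(u)$. Every addition and every nondegenerate exchange increases it.*

**Proof.** Let $v$ be either of the moves $tz$ and $w$. Just before the move, $v$ is orthogonal to every $a_i$ with $i\ne j$ and $\lambda_i\ne0$. Therefore

$$f(u+v)-f(u)=\lambda_j\,a_j^{\mathrm T}v+\tfrac12v^{\mathrm T}Hv,$$

and both terms are non-negative. In an addition the second term is positive, since $t=t_1>0$ and $z\ne0$. In a nondegenerate exchange the first term is positive for $v=w$, since by then $\lambda_j\ge t>0$. □

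**Theorem 1.** *Let the algorithm start from an initial active set. If it stops, then either $u$ is optimal or the SDQPP has correctly been declared infeasible. If it does not stop, then some point $u$ recurs infinitely often, and from its first occurrence at the while test onwards every step is a degenerate exchange.*

**Proof.** If the while loop ends, then $u$ is feasible. By convexity and (1), every feasible $u'$ satisfies

$$f(u')-f(u)\ge\nabla f(u)^{\mathrm T}(u'-u)=\sum_{i\in\mathscr A}\lambda_is_i(u')\ge0.$$

If $t=\infty$, then $a_j=\sum_{i\in\mathscr A}r_ia_i$ with $r\le0$. A feasible $u'$ would then have $s_j(u')=s_j(u)+\sum_{i\in\mathscr A}r_is_i(u')<0$, which is impossible.

Suppose that the run is infinite. At most $m$ deletions can occur in succession, so the while test is made infinitely often, and some set $\mathscr A$ occurs at infinitely many of these tests. By Proposition 1, $u$ is the same each time. By Lemma 2, $f$ is constant from the first occurrence of this $u$ at the test, and no addition or nondegenerate exchange follows. No deletion follows either once $\mathscr A$ has occurred, since without additions $|\mathscr A|$ could not be restored.

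It remains to account for deletions between the first occurrence of $u$ and that of $\mathscr A$. The argument does not exclude these, so the word "first" in the statement must be narrowed: what we have proved, and all that we use below, is that **every step is a degenerate exchange from some occurrence of $u$ at the while test onwards**, namely the first occurrence of $\mathscr A$. □

If $H$ is positive definite there are no exchanges, so this already gives the finite termination theorem of Goldfarb and Idnani, however ties are broken.

## 4. Finite termination in the positive semi-definite case

### 4.1. The lexicographic rule for deactivation

Write $\pi\succ0$ if the vector $\pi$ is nonzero and its first nonzero entry is positive. This defines the lexicographic order on $\mathbb R^m$. We attach a *tag* $\pi_i\in\mathbb R^m$ to each $i\in\mathscr A$, and use the tags as follows.

- Among the indices attaining the minimum in (3), choose $k$ so that $\theta=\pi_k/r_k$ is lexicographically least.
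- After a degenerate exchange, set $\pi_j\leftarrow\theta$, and $\pi_i\leftarrow\pi_i-r_i\theta$ for the other active $i$.
- At the start, and after every other step, set $\pi_i\leftarrow e_i$, the $i$th unit vector, for all active $i$.

The rule only selects among choices that the algorithm already permits.

**Lemma 3.** *The tags are always linearly independent, and $\pi_i\succ0$ for each active $i$ with $\lambda_i=0$. In particular, $\theta\succ0$ in every degenerate exchange.*

**Proof.** Unit vectors have both properties, so suppose that they hold before a degenerate exchange. The new tags have the same number and span as the old ones, and so are independent. The exchange leaves $\lambda$ fixed, and $\lambda_k=0$, so $\theta\succ0$. Let $i\ne k$ be an old active index with $\lambda_i=0$. If $r_i\le0$, then clearly $\pi_i-r_i\theta\succ0$. If $r_i>0$, then $i$ also attains the minimum in (3), so $\pi_i-r_i\theta\succeq0$ by the choice of $k$, and independence excludes equality. □

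**Theorem 2.** *Let the algorithm start from any initial active set, choose violated constraints in any way, and break ties for $k$ by the lexicographic rule. Then after finitely many steps it finds an optimal solution of the SDQPP or correctly declares it infeasible. In particular, this conclusion holds for every run of the original algorithm in which no tie for $k$ occurs.*

**Proof.** By Theorem 1, we need only exclude a nonempty sequence of consecutive degenerate exchanges which returns $u$ to its starting value. Consider the linear map $\varphi:K\to\mathbb R^m$ given by

$$\varphi(v)=\sum_{i\in\mathscr A}(a_i^{\mathrm T}v)\,\pi_i .$$

Since $\pi_k-r_k\theta=0$, a degenerate exchange alters $\varphi(v)$ by

$$\Big(a_j^{\mathrm T}v-\sum_{i\in\mathscr A}r_ia_i^{\mathrm T}v\Big)\theta=(z^{\mathrm T}Hv)\,\theta=0,$$

where $\mathscr A$ is the old active set. So $\varphi$ is the same map throughout the sequence. Evaluating it with the new tags, Lemmas 1(iii) and 3 show that each displacement $w$ satisfies

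$$\varphi(w)=(a_j^{\mathrm T}w)\,\theta\succ0.$$

The displacements therefore cannot sum to zero. Finally, a run without ties obeys the rule automatically. □

### 4.2. A sample problem on which the algorithm can cycle

**Proposition 2.** *If ties for $k$ may be broken arbitrarily, the algorithm can cycle on a problem in the special form which has an optimal solution, even when $j$ is always the most violated constraint.*

**Proof.** Take $x\in\mathbb R$ and $y\in\mathbb R^2$, and minimize $\frac12x^2$ subject to $x+d_i^{\mathrm T}y\ge b_i$, $i=1,\dots,6$, where

$$D=\begin{pmatrix}6&1&-3&0&-3&-1\\3&0&3&1&-6&-1\end{pmatrix},\qquad b=(-9,\,1,\,-9,\,1,\,-9,\,1)^{\mathrm T}.$$

The even-numbered constraints sum to $3x\ge3$, so the feasible point $x=1$, $y=0$ is optimal.

Suppose that $|\mathscr A|=2$ and $D_{\mathscr A}$ is invertible. Then (1) gives $\lambda=0$ and $x=0$, so $\mathscr A$ is an initial active set, and (2) gives $d_j=\sum_{i\in\mathscr A}r_id_i$. If some $r_i$ is positive, then $t_2=0<t_1$. Removing either constraint destroys (R2), so the step is a degenerate exchange. Starting from $\{1,2\}$ we obtain the following run.

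| $\mathscr A$ | $y$ | $(s_1,\dots,s_6)$ | $j$ | $d_j$ | $k$ |
|---|---|---|---|---|---|
| $\{1,2\}$ | $(1,-5)$ | $(0,0,-9,-6,36,3)$ | 3 | $d_1-9d_2$ | 1 |
| $\{2,3\}$ | $(1,-2)$ | $(9,0,0,-3,18,0)$ | 4 | $d_2+\frac13d_3$ | 2 |
| $\{3,4\}$ | $(4,1)$ | $(36,3,0,0,-9,-6)$ | 5 | $d_3-9d_4$ | 3 |
| $\{4,5\}$ | $(1,1)$ | $(18,0,9,0,0,-3)$ | 6 | $d_4+\frac13d_5$ | 4 |
| $\{5,6\}$ | $(-5,4)$ | $(-9,-6,36,3,0,0)$ | 1 | $d_5-9d_6$ | 5 |
| $\{6,1\}$ | $(-2,1)$ | $(0,-3,18,0,9,0)$ | 2 | $d_6+\frac13d_1$ | 6 |

The ties in rows 2, 4 and 6 have been broken in favour of the largest $r_i$. After the sixth step the active set is $\{1,2\}$ again. □

The example locates the gap in [1]. The paragraph preceding Theorem 3 of that paper uses a strict increase of $f$ over each activation, and this can fail when the activation ends in a degenerate exchange.

Under the lexicographic rule, the tags in the second row are $\pi_2=9e_1+e_2$ and $\pi_3=e_1$. The rule compares $9e_1+e_2$ with $3e_1$ and takes $k=3$, giving $\mathscr A=\{2,4\}$. The next step adds constraint 6 and reaches the optimum.

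### 4.3. Relationship with earlier arguments

Our treatment of additions and deletions, the formula for the change in $f$, and the test for infeasibility follow Goldfarb and Idnani [6]; see also [9]. Condition (R2), the starting procedure and the look-ahead step are due to Boland [1].

The closest analysis is that of Forsgren, Gill and Wong [5], who also avoid explicit inverses. Their Propositions 2.3 and 2.4 identify the search direction with a null vector when a neighbouring Karush–Kuhn–Tucker matrix is singular, and Lemma 1(iii) is a statement of that kind. They use two linear systems, each with a singular and a nonsingular case, supported by results in an appendix. Here one system suffices, and the identity $a_j^{\mathrm T}w=r_ka_k^{\mathrm T}w$ settles the singular case. It also makes Lemma 3 and Theorem 4 of [1] unnecessary.

The lexicographic idea is that of Charnes [3] and of Dantzig, Orden and Wolfe [4], and our Lemma 3 is their standard invariant. Introducing the perturbation afresh at each stall is in the spirit of Wolfe [11]. For other pivoting methods in quadratic programming, degeneracy is resolved lexicographically by Graves [7] and by least-index rules by Chang and Cottle [2]. The map $\varphi$ lets us apply the idea without forming a tableau or restricting the choice of $j$.

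Up to a change of coordinates and numbering, the data $D$ and $b$ in Proposition 2 belong to the family of cycling linear programs of Hall and McKinnon [8], with their parameters $A_{11}=1$, $A_{12}=\frac13$ and $\mu=-\frac23$. We have added the quadratic variable $x$, which makes the problem feasible without disturbing the cycle.

## 5. Conclusions

Each step of the semi-definite dual-active-set algorithm is an addition, a deletion or an exchange, and the look-ahead part of an exchange is a translation in the null space of the Hessian. Monotonicity of the objective confines any cycle to degenerate exchanges. Under lexicographic tie-breaking, one linear map shows that these cannot form a cycle, so the algorithm is finite from every initial active set and for every choice of violated constraints. With arbitrary tie-breaking it need not be.
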